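\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Optimal Cost of Two-Stage Metropolis Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much computation a two-stage (delayed-acceptance) Metropolis sampler can save. Let $V$ be the variance of the log target density. For every target, dimension, surrogate and Gaussian random walk proposal, one effective draw of the log density requires at least $V/2-1$ evaluations of the expensive target. Adaptation does not remove this limit under standard ergodicity conditions. Conversely, for smooth strongly log-concave targets with asymptotically normal log density, an accurate surrogate brings the cost for all test functions down to $(1+o(1))V/2$. The optimal cost is thus identified together with its constant. With $m$ screening stages the lower bound becomes $V/(2m)-1$, which is again asymptotically sharp. In particular, on high-dimensional Gaussian targets the largest possible gain over optimally scaled Metropolis, in effective draws of the log density, is a factor of about $13.2\,m$, even if the surrogates are free.

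\medskip\noindent
\textbf{Keywords:} Markov chain Monte Carlo, Two-stage Metropolis-Hastings, Adaptive Metropolis, Effective sample size, Spectral gap.
\end{abstract}

\section{Introduction}

In Bayesian models with tall data or a differential equation in the likelihood, nearly all the running time of a Markov chain Monte Carlo method is spent evaluating the posterior. The two-stage Metropolis-Hastings method \citep{CF,EHL} tests each proposal against a cheap surrogate first, and evaluates the posterior only for proposals that pass. \citet{MYM} combined it with the adaptive Metropolis algorithm of \citet{HST}. Their two-stage adaptive Metropolis (TSAM) algorithm is intended for high-dimensional posteriors. They measure its efficiency by effective draws per minute, report gains of $1.53$ and $7.2$ for the log posterior in two applications, and suggest adding further screening stages. This raises the question of how large the gain can become when the surrogate, the proposal and the stages are chosen as well as possible.

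The existing theory does not answer this question. \citet{BGLR} and \citet{SL} study when a two-stage kernel inherits the convergence properties of its parent kernel. The closest analysis of efficiency is that of \citet{STG}, which uses the expected squared jump distance and a diffusion limit for one coordinate of a product target. For an exact surrogate of relative cost $\eta$, their criterion is proportional to $\ell^2a(\ell)/\{\eta+a(\ell)\}$, where $\ell$ is the proposal scale and $a(\ell)$ the acceptance rate. Its maximum is unbounded as $\eta\to0$. In the other direction, \citet{CPS} proved that the mean squared change of the log density in one Metropolis iteration is at most $8/e^2$. Hence the number of \emph{iterations} per effective draw is at least of the order of $V=\var_\pi(\log\pi)$. This does not limit a two-stage sampler, in which almost all iterations can be cheap.

Our first result, Theorem \ref{thm1}, bounds the mean squared change of the log density \emph{per expensive evaluation} by $8m$, where $m$ is the number of screening stages. No smoothness, tail or accuracy condition is needed. The use of the log density as a trial function is due to \citet{CPS}. The new step is to exploit the positive definiteness of the proposal. That property was used by \citet{Bax} to show that Metropolis kernels are positive operators, and our use of a positive definite minorant follows the linear programming method of \citet{Del} and \citet{CE}.

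Our second result, Theorem \ref{thm2}, shows that the resulting lower bound $V/2$ is the exact asymptotic cost of the best two-stage sampler for a broad class of targets, not necessarily of product form. For strongly log-concave targets, \citet{ALPW} determined the order in the dimension of the Metropolis spectral gap. We need its leading constant at large proposal scales. Our last result, Theorem \ref{thm3}, gives the largest gain on Gaussian targets for any number of stages.

Section \ref{sec:alg} defines the algorithm and its cost. Sections \ref{sec:lower} and \ref{sec:upper} prove the lower bound and its attainment. Section \ref{sec:app} treats Gaussian targets and adaptive samplers, and Section \ref{sec:disc} discusses the scope of the results.

\section{Description of the algorithm and its cost}\label{sec:alg}

Let $\pi$ be a probability density on $\R^d$, let $D=\{\pi>0\}$, and put $H=-\log\pi$. Let the surrogates $\pi_1,\dots,\pi_m$, $m\ge1$, be positive measurable functions on $D$. Put $\pi_0=1$, $\pi_{m+1}=\pi$ and $h_j=-\log(\pi_j/\pi_{j-1})$, so that $H=h_1+\dots+h_{m+1}$. One iteration from $x\in D$ has the following steps.
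\begin{enumerate}
\item Draw $y$ from the density $q_C(x,\cdot)$ of $N(x,C)$. If $y\notin D$, stay at $x$.
\item For $j=1,\dots,m$ in turn, continue with probability
\[
\alpha_j=\min(1,e^{-\Delta_j}),\qquad \Delta_j=h_j(y)-h_j(x),
\]
and otherwise stay at $x$.
\item If all $m$ tests are passed, evaluate $\pi(y)$ and move to $y$ with probability $\alpha_{m+1}$, defined in the same way.
\end{enumerate}
For $m=1$ this is the two-stage algorithm. TSAM takes $C$ to be a scaled and regularized covariance of the past states.

For fixed $C$ the kernel $P$ is $\pi$-reversible. We write $\cE(f,g)=\langle f,(I-P)g\rangle$ in $L^2(\pi)$, $\cE(f)=\cE(f,f)$, and $\gap=\inf_f\cE(f)/\var_\pi f$. The probability of an expensive evaluation is
\[
p(x)=\int_Dq_C(x,y)\,\alpha_1\cdots\alpha_m\,dy,\qquad p=\int p(x)\pi(x)\,dx .
\]
For centred $f$ of unit variance, with autocorrelations $\rho_k$, the integrated autocorrelation time is
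\[
\tau(f)=1+2\sum_{k\ge1}\rho_k=2\langle f,(I-P)^{-1}f\rangle-1\in[0,\infty],
\]
understood through the spectral theorem. Other nonconstant $f\in L^2(\pi)$ are first standardized. We define
\begin{equation}\label{cost}
\cC(f)=p\,\tau(f),\qquad \cC^*=\sup_f\cC(f)=p\,(2/\gap-1).
\end{equation}
Thus $\cC(f)$ is the number of expensive evaluations per effective draw of $f$. For the ordinary Metropolis sampler, $p=1$.

\medskip\noindent
\textbf{Remark 1:} If an evaluation of $\pi$ takes $c$ minutes, the number of effective draws per minute is at most $1/\{c\,\cC(f)\}$, with equality when all other work is free. Charging for the surrogates can only strengthen our lower bounds.

\section{A lower bound on the cost}\label{sec:lower}

\begin{theorem}\label{thm1}
For every target, all surrogates and every proposal covariance, the stationary chain satisfies
\begin{equation}\label{main}
\E\{H(X_1)-H(X_0)\}^2\le 8mp .
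\end{equation}
If $0<V=\var_\pi H<\infty$, then for every nonconstant $f\in L^2(\pi)$,
\begin{equation}\label{lower}
\cC(f)\ge \corr_\pi(f,H)^2\,\frac{V}{2m}-p .
\end{equation}
In particular, $\cC^*\ge\cC(H)\ge V/(2m)-1$.
\end{theorem}

\begin{proof}
Consider the finite symmetric measure
\[
\Lambda(dx,dy)=\sqrt{\pi(x)\pi(y)}\,q_C(x,y)\,dx\,dy .
\]
Put $u_j=\Delta_j/2$ for $j\le m$, $v=\Delta_{m+1}/2$, $u=\sum_ju_j$ and $U=\sum_j|u_j|$. We have $\min(1,e^{-2t})=e^{-t-|t|}$ and $\sqrt{\pi(x)\pi(y)}=\pi(x)e^{-u-v}$. Exchanging $x$ and $y$ changes the signs of all $u_j$ and of $v$. Therefore
\[
p=\int e^{-U}\cosh v\,d\Lambda,\qquad
\E\{H(X_1)-H(X_0)\}^2=4\int(u+v)^2e^{-U-|v|}\,d\Lambda .
\]
So \eqref{main} states that $\int F\,d\Lambda\ge0$, where
\[
F(u_1,\dots,u_m,v)=e^{-U}\{2m\cosh v-(u+v)^2e^{-|v|}\}.
\]

Call a function positive definite if it is the Fourier transform of a finite positive measure. Any positive definite function of $(u_1,\dots,u_m,v)$ has a nonnegative $\Lambda$-integral. Indeed, with $g=\sqrt\pi\exp(i\sum_j\omega_jh_j)$ on $D$ and $g=0$ elsewhere,
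\[
\int e^{i\sum_j\omega_j\Delta_j}\,d\Lambda=\iint\overline{g(x)}\,q_C(x,y)\,g(y)\,dx\,dy\ge0,
\]
because a centred Gaussian density has a positive Fourier transform. It is therefore enough to find a positive definite function lying below $F$.

Let $G(u_1,\dots,u_m)=(2m-u^2)e^{-U}$. The Fourier transform of $e^{-U}$ is $k(\omega)=\prod_j2/(1+\omega_j^2)$, so that of $G$ is
\[
\Big\{2m+\Big(\sum_j\partial_j\Big)^2\Big\}k
=k\,\Big\{2m-\sum_j\frac{2(1-\omega_j^2)}{(1+\omega_j^2)^2}+\Big(\sum_j\frac{2\omega_j}{1+\omega_j^2}\Big)^2\Big\}.
\]
This is nonnegative and integrable, so $G$ is positive definite. The same holds for $e^{-|v|/3}$, and for $(1+|v|/2)e^{-|v|}$, whose transform is $(1+\omega^2)^{-1}+2(1+\omega^2)^{-2}$. Products and linear substitutions preserve positive definiteness. It remains to prove
\begin{equation}\label{cert}
F\ge
\begin{cases}
G(u+v/3)\,e^{-|v|/3}&\text{if } m=1,\\
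G(u_1,\dots,u_m)\,(1+|v|/2)\,e^{-|v|}&\text{if } m\ge2.
\end{cases}
\end{equation}
Both sides are even and they agree at $v=0$, so we assume $v>0$.

First let $m\ge2$. The difference of the two sides, multiplied by $e^{U+v}$, equals
\[
m(e^{2v}-1-v)-2v-v^2+\tfrac v2(u-2)^2\ \ge\ (m-2)v+(2m-1)v^2\ \ge\ 0 .
\]

Now let $m=1$ and $z=u+v/3$. There are three cases.
\begin{enumerate}
\item[(a)] If $u\ge0$, the difference multiplied by $e^{u+v}$ equals
\[
\big[e^{2v}+1-2e^{v/3}\big]+\big[(e^{v/3}-1)z^2-\tfrac43vz-\tfrac49v^2\big].
\]
The first bracket is at least $\frac43v+\frac{17}9v^2$, by its power series. The second is at least $\frac v3(z-2)^2-\frac43v-\frac49v^2$. Their sum is positive.
\item[(b)] If $-v/3\le u\le0$, multiply \eqref{cert} by $e^{|u|}$. The left side is at least $2\cosh v-v^2\ge2$. The right side is $(2-z^2)e^{-2z}\le2$.
\item[(c)] If $z\le0$, multiply by $e^{|u|}$ again. The right side is $2-z^2$. Since $(u+v)^2=(z+2v/3)^2\le z^2+v^2$, the left side is at least $2-z^2$.
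\end{enumerate}
This proves \eqref{main}, that is, $\cE(H)\le4mp$. For standardized $f$, the Cauchy--Schwarz inequality gives $\langle f,H\rangle^2\le\cE(H)\{\tau(f)+1\}/2$, and \eqref{lower} follows.
\end{proof}

\noindent
\textbf{Remark 2:} The proof applies to any proposal that is a positive self-adjoint operator with respect to the reference measure of the densities. Examples are scale mixtures of Gaussian random walks and the preconditioned Crank--Nicolson proposal. For the latter, $H$ is the negative log-likelihood.

\medskip\noindent
\textbf{Remark 3:} The log density is not the only quantity affected. If $H$ is asymptotically normal, its correlation with the indicator of a highest-density region of fixed probability stays away from zero. By \eqref{lower}, such a coverage probability also has a cost of order at least $V/m$.

\section{Attainment of the lower bound}\label{sec:upper}

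In this section $m=1$, and we consider a sequence of targets with $d\to\infty$. We assume that $H\in C^2(\R^d)$ and that, after a linear change of variables,
\begin{equation}\label{ass}
I_d\le\nabla^2H\le\kappa I_d,\qquad \hat H:=\frac{H-\pi(H)}{\sqrt V}\Rightarrow\gamma:=N(0,1)\ \text{ under }\pi,
\end{equation}
with $\kappa$ fixed. For product targets the first condition implies the second, by Lyapunov's central limit theorem.

We translate so that the mode is at $0$, and subtract a constant so that $H(0)=0$. Then $2H\le|\nabla H|^2\le2\kappa H$. With $\cI=\pi(|\nabla H|^2)=\pi(\tr\nabla^2H)$,
\begin{equation}\label{sizes}
d\le\cI\le\kappa d,\qquad \pi(H)\ge\frac d{2\kappa},\qquad \frac d{1+\kappa}\le V\le\cI .
\end{equation}
The upper bound on $V$ is the Poincar\'e inequality. For the lower bound, integration by parts shows that $x\cdot\nabla H$ has mean $d$, covariance $d$ with $H$, and variance $d+\pi(x^T\nabla^2H\,x)$. This variance is at most $(1+\kappa)d$, because $|x|^2\le x\cdot\nabla H$.

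For $\Delta_\infty\sim N(\ell^2/2,\ell^2)$, and with $\Phi$ the standard normal distribution function, define
\begin{align}
a=a(\ell)&=\E\min(1,e^{-\Delta_\infty})=2\Phi(-\ell/2),\notag\\
J=J(\ell)&=\E\,\Delta_\infty^2\min(1,e^{-\Delta_\infty})
=2\ell^2\big\{(1+\tfrac{\ell^2}4)\Phi(-\tfrac\ell2)-\tfrac\ell2\Phi'(\tfrac\ell2)\big\}.\label{J}
\end{align}
Weighted by $\min(1,e^{-t})$, the density of $\Delta_\infty$ is proportional to the even function $\exp\{-|t|/2-t^2/(2\ell^2)\}$. Hence $J/a$ increases to $8$ as $\ell\to\infty$.

We use the following known facts, where $c>0$ denotes a universal constant.
\begin{enumerate}
\item[(F1)] Under \eqref{ass}, $\pi$ satisfies the Gaussian isoperimetric inequality, and a centred $L$-Lipschitz function $f$ satisfies $\pi(e^{\theta f})\le e^{L^2\theta^2/2}$ \citep{BL}.
\item[(F2)] Let $\nu$ be log-concave. If the $r$-neighbourhood of every set of measure at least $1/2$ has measure at least $3/4$, then the Cheeger constant of $\nu$ is at least $c/r$ \citep{Mil09,Mil11}.
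\item[(F3)] Suppose that the transition laws of a $\nu$-reversible kernel from any two states within distance $\delta$ differ by at most $1-\epsilon$ in total variation. If $\nu$ has Cheeger constant $\psi$, the gap is at least $c\epsilon^2\min(1,\delta^2\psi^2)$. If $\nu=\pi$ and $g\ge0$ vanishes outside a set of measure at most $\beta\le1/2$, then $\cE(g)\ge c\epsilon^2\min\{1,\delta^2\log(1/\beta)\}\|g\|^2$.
\end{enumerate}
For (F3) see \citet[Lemmas 5, 6, 14, 15 and Corollary 16]{ALPW}. Its first assertion does not need their standing assumption of full support. Indeed, if $\nu(A)\le1/2$, the states of $A$ and of $A^c$ that change side with probability below $\epsilon/2$ form two sets at distance at least $\delta$. The remaining states then have measure at least $\frac12\min(1,\delta\psi)\nu(A)$, and Cheeger's inequality applies.

\begin{theorem}\label{thm2}
Under \eqref{ass}, as $d\to\infty$,
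\[
\inf_{\pi_1,C}\cC(H)\ \sim\ \inf_{\pi_1,C}\cC^*\ \sim\ \frac V2 .
\]
More precisely, the choice $\pi_1=\pi$, $C=\ell^2I_d/\cI$ gives $\lim_{\ell\to\infty}\limsup_{d\to\infty}\cC^*/V=1/2$.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem \ref{thm1}. Take $\pi_1=\pi$ and $C=\sigma^2I_d$, where $\sigma^2=\ell^2/\cI$ and $\ell\ge1$ is fixed. Then $P$ is the random walk Metropolis kernel. The idea is that, for large $\ell$, this chain mixes much faster within thin bands of values of $H$ than across them.

Throughout, $K$ denotes constants depending \emph{only on $\kappa$}. Limits are taken as $d\to\infty$, and terms $O(\cdot)$ and $o(\cdot)$ may depend on $\ell$. Let $X\sim\pi$, $\xi\sim N(0,I_d)$ and $S\sim\mathrm{Exp}(1)$ be independent, and put
\[
Y=X+\sigma\xi,\qquad \Delta=H(Y)-H(X),\qquad T=H(X)+S .
\]
We may take acceptance to be the event $H(Y)\le T$. For $j\in\mathbb Z$ let
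\[
W_j=\pi(H)+\sqrt V\,\big[\tfrac j\ell,\tfrac{j+1}\ell\big),\qquad A_j=\{H(Y)\le T,\ T\in W_j\}.
\]
For $\phi\in C_c^\infty(\R)$ let
\[
r_\phi=\frac{2V}J(I-P)\phi(\hat H),\qquad \cN\phi(z)=-\phi''(z)+z\phi'(z),
\]
and recall that $\|\cN\phi\|_\gamma^2=\|\phi'\|_\gamma^2+\|\phi''\|_\gamma^2$. We shall verify three statements.
\begin{enumerate}
\item[(i)] The law of $\Delta$ given $X$ converges in probability to that of $\Delta_\infty$, and each moment of $\Delta$ is bounded. Moreover, $\limsup\|r_\phi\|\le K\|\cN\phi\|_\gamma$.
\item[(ii)] For each $j$, all large $d$ and all bounded $f$,
\[
\var\{f(X)\mid A_j\}\le K\sigma^{-2}\,\E[\{f(X)-f(Y)\}^2\mid A_j].
\]
\item[(iii)] If $\|f_d\|=1$ and $\cE(f_d)=O(1/d)$, then $\lim_{M\to\infty}\limsup_d\|(|f_d|-M)_+\|=0$.
\end{enumerate}

\emph{Deduction of the theorem.} By (i), $p\to a$ and $\cE(H)\to J/2$. Hence $\lambda=\liminf(2V/J)\gap$ is at most $1$. Along a subsequence, choose standardized functions with $(2V/J)\cE(f_d)\to\lambda$. Truncation does not increase $\cE$. By (iii), truncating at a level $M=M(\ell)$ gives functions $f=f_d$ with
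\[
|f|\le M,\qquad \liminf(\var_\pi f)^{1/2}\ge1-1/\ell,\qquad \limsup(2V/J)\cE(f)\le\lambda .
\]
Pass to a further subsequence along which $g_j=\lim\E\{f(X)\mid A_j\}$ exists for every $j$. Let $g$ be the step function equal to $g_j$ on $[j/\ell,(j+1)/\ell)$.

By (i) and \eqref{ass}, $\Pr(A_j\mid X)-a\mathbf 1\{H(X)\in W_j\}\to0$ in probability. Thus (ii) gives
\[
a\int_{\{H\in W_j\}}(f-g_j)^2\,d\pi\le K\sigma^{-2}\,\E[\{f(X)-f(Y)\}^2\mathbf 1_{A_j}]+o(1).
\]
The expectations on the right sum over $j$ to $2\cE(f)$. Also $\limsup\sigma^{-2}\cE(f)\le Ka/\ell^2$, by \eqref{sizes} and $J\le8a$. Sum over $|j|\le N$, let $d\to\infty$, and then let $N\to\infty$, using $|f|,|g|\le M$. This yields
\begin{equation}\label{close}
\limsup\|f-g(\hat H)\|\le K/\ell,\qquad\text{and so}\qquad(\var_\gamma g)^{1/2}\ge1-K/\ell .
\end{equation}

For $\zeta,\phi\in C_c^\infty(\R)$, Taylor's formula and (i) give
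\[
\langle\zeta(\hat H),r_\phi\rangle=\frac{2V}J\cE\big(\zeta(\hat H),\phi(\hat H)\big)\longrightarrow\langle\zeta',\phi'\rangle_\gamma=\langle\zeta,\cN\phi\rangle_\gamma .
\]
Since $\|r_\phi\|$ is bounded and $\|(g-\zeta)(\hat H)\|\to\|g-\zeta\|_\gamma$, approximating $g$ by $\zeta$ shows that $\langle g(\hat H),r_\phi\rangle\to\langle g,\cN\phi\rangle_\gamma$. The Cauchy--Schwarz inequality for $\cE$ gives $\limsup\langle f,r_\phi\rangle\le\sqrt\lambda\,\|\phi'\|_\gamma$. Together with \eqref{close} and (i), this shows
\[
\langle g,\cN\phi\rangle_\gamma\le(\sqrt\lambda+K/\ell)\,\|\cN\phi\|_\gamma .
\]
The functions $\cN\phi$ are dense in the centred subspace of $L^2(\gamma)$, as is seen by cutting off Hermite polynomials. Hence $(\var_\gamma g)^{1/2}\le\sqrt\lambda+K/\ell$, and \eqref{close} gives $\sqrt\lambda\ge1-K/\ell$. By \eqref{cost}, $\limsup\cC^*/V\le4a/(J\lambda)$, which tends to $1/2$ as $\ell\to\infty$.

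\medskip
\emph{Verification of (i).} Call a sequence of functions $F$ \emph{tame} if $\limsup\pi(e^{\theta F})\le e^{K\theta^2}$ for all real $\theta$. Tame sequences have bounded moments and means tending to zero. Their sums, and their multiples by scalars bounded by $K$, are tame.

The function $L=|\nabla H|-\pi(|\nabla H|)$ is $\kappa$-Lipschitz, and $|\nabla H|^2-\cI=2\pi(|\nabla H|)L+L^2-\pi(L^2)$. By (F1), $(|\nabla H|^2-\cI)/\sqrt d$ is tame. For $|\epsilon|\le1/(2\kappa)$, the map $x\mapsto x+\epsilon\nabla H(x)$ is a diffeomorphism. Make this substitution in $\int\pi=1$, and use $\nabla^2H\le\kappa I_d$ and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. The result is
\[
\pi\Big(\exp\big\{\epsilon(\tr\nabla^2H-|\nabla H|^2)-\tfrac12\kappa\epsilon^2|\nabla H|^2\big\}\Big)\le e^{\kappa^2\epsilon^2d}.
\]
With $\epsilon=2\theta/\sqrt d$, the Cauchy--Schwarz inequality shows that $(\tr\nabla^2H-|\nabla H|^2)/\sqrt d$ is tame. Hence so is $F_0=(\tr\nabla^2H-\cI)/\sqrt d$.

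For $0<r\le1$ let $\Delta^{(r)}=H(X+\sqrt r\sigma\xi)-H(X)$ and $\mu_r(x)=\E(\Delta^{(r)}\mid X=x)$. The heat equation gives
\begin{equation}\label{heat}
\mu_r(x)-\frac{r\ell^2}2=\frac{\sigma^2\sqrt d}2\int_0^r\E F_0(x+\sqrt t\,\sigma\xi)\,dt .
\end{equation}
The law of $X+\sqrt r\sigma\xi$ has density $\varrho_r(x)=\E\{\exp(-\Delta^{(r)})\mid X=x\}$ with respect to $\pi$. Since
\[
0\le\Delta^{(r)}-\sqrt r\,\sigma\nabla H(X)\cdot\xi\le\kappa\sigma^2|\xi|^2/2,
\]
each moment of $\Delta^{(r)}$ and of $\exp(-\Delta^{(r)})$ is bounded for large $d$, uniformly in $r$. Thus $\|\varrho_r\|$ is bounded, and \eqref{heat} gives $\mu_r\to r\ell^2/2$ in $L^1(\pi)$.

By the Gaussian Poincar\'e inequality, the variance of $\Delta^{(r)}-\sqrt r\sigma\nabla H(X)\cdot\xi$ given $X$ is at most $\kappa^2\sigma^4d$. Also $\sigma|\nabla H(X)|\to\ell$ in probability. So the conditional law of $\Delta^{(r)}$ tends to $N(r\ell^2/2,r\ell^2)$. This proves the first sentence of (i), and it shows that $\varrho_r\to1$ in $L^2(\pi)$. Write $\mu=\mu_1$ and $F_1=\sqrt d\,(\mu-\ell^2/2)/\ell^2$. Applying the Jensen and Cauchy--Schwarz inequalities to \eqref{heat},
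\[
\pi(e^{\theta F_1})\le\pi\big(e^{\theta(d/\cI)F_0}\big)^{1/2}\int_0^1\|\varrho_r\|\,dr .
\]
The integral tends to $1$, so $F_1$ is tame.

Next consider the drift $b(x)=\E\{\chi(\Delta)\mid X=x\}=PH(x)-H(x)$, where $\chi(t)=t\min(1,e^{-t})$. The derivative $\chi'$ is bounded and Lipschitz. Put $v(x)=\sigma\E\nabla H(x+\sigma\xi)$ and $s=|v|$. Then $s$ is $\kappa\sigma$-Lipschitz and lies within $\kappa\sigma^2\sqrt d$ of $\sigma|\nabla H|$. Hence $F_2=\sqrt d\,\{s-\pi(s)\}/\ell$ is tame, and $\pi(s)=\ell+O(d^{-1/2})$.

For fixed $x$ write $\Delta=\mu+v\cdot\xi+R(\xi)$. Both $R$ and $\nabla R$ have mean zero, and $\nabla^2R$ has operator norm at most $\kappa\sigma^2$. Apply the Gaussian Poincar\'e inequality twice, in dimension $d$ to $R$, and in dimension one to $\E(R\mid v\cdot\xi)$. This gives
\[
\E R^2\le\kappa^2\sigma^4d,\qquad \E\{\E(R\mid v\cdot\xi)\}^2\le\kappa^2\sigma^4 .
\]
By Taylor's formula, $b=B(\mu,s)+O(1/d)$ uniformly in $x$, where $B(\mu,s)=\int\chi(\mu+sz)\,\gamma(dz)$.

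The function $B$ has a Lipschitz gradient, and $B(s^2/2,s)=0$ by the symmetry noted after \eqref{J}. At $(\ell^2/2,\ell)$, differentiating the normal density gives $\partial_\mu B=J/\ell^2$, and therefore $\partial_sB=-J/\ell$. It follows that
\[
b=Jd^{-1/2}(F_1-F_2)+c_d+O_{L^2}(1/d)
\]
for a constant $c_d$. Since $\pi(b)=0$, we have $c_d=o(d^{-1/2})$. Expanding $\phi$ to second order now gives
\[
r_\phi=-\phi'(\hat H)F-\phi''(\hat H)+o_{L^2}(1),\qquad F=2\sqrt{V/d}\,(F_1-F_2),
\]
and $F$ is tame. Any subsequential limit $(Z,F_\infty)$ in law of $(\hat H,F)$ has $Z\sim\gamma$ and $\E\exp(F_\infty^2/K)\le2$, for a suitable $K$. The entropy inequality and the Gaussian logarithmic Sobolev inequality give
\[
\E\{\phi'(Z)^2F_\infty^2\}\le K\{\mathrm{Ent}_\gamma(\phi'^2)+\|\phi'\|_\gamma^2\log2\}\le2K\|\cN\phi\|_\gamma^2 .
\]
As $F^2$ is uniformly integrable, (i) follows.

\medskip
\emph{Verification of (ii).} The argument is modelled on the analysis of the speedy walk by \citet{KLS}. Given $A_j$, the triple $(X,Y,T)$ has a log-concave density, proportional to
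\[
e^{-t}\,q_C(x,y)\,\mathbf 1\{H(x)\le t,\ H(y)\le t,\ t\in W_j\}.
\]
By Pr\'ekopa's theorem, the conditional law $\nu$ of $(X,\sigma T)$ is log-concave. Its last coordinate ranges over an interval of length $\sqrt{V/\cI}\le1$.

We first bound the Cheeger constant of $\nu$. Let $B_1,B_2$ be compact subsets of its support at distance at least $11$. Points $(x,\sigma t)\in B_1$ and $(x',\sigma t')\in B_2$ have $|x-x'|\ge10$. By strong convexity, $H((x+x')/2)\le(t+t')/2-12$. Log-concavity therefore gives
\[
\nu(B_1)\nu(B_2)\le\Pr(S\ge12\mid A_j)^2 .
\]
By (i), the law of $S$ given $A_j$ tends to its law given $S\ge\Delta_\infty$, with $\Delta_\infty$ independent of $S$. That law has mean at most $1+\frac12\sqrt{J/a}<3$. So the right side is at most $1/16$ for large $d$, and (F2) bounds the Cheeger constant below by a universal constant.

Now consider the $\nu$-reversible Gibbs kernel that draws $Y$ given $(X,T)$ and then redraws $(X,T)$ given $Y$, all conditionally on $A_j$. Its Dirichlet form at $f(X)$ is
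\[
\E[\var\{f(X)\mid Y,A_j\}\mid A_j]\le\E[\{f(X)-f(Y)\}^2\mid A_j].
\]
It suffices to show that its gap is at least $\sigma^2/K$. Its first step has the law $Q_{x,t}$ of $N(x,\sigma^2I_d)$ conditioned on $\{H\le t\}$. By (F3), it is enough to prove that
\begin{equation}\label{tv}
\|Q_{x,t}-Q_{x',t'}\|_{\rm TV}\le K|t-t'|+|x-x'|/(2\sigma)
\end{equation}
for states in the support.

Let $w_t(x)=\Pr\{H(x+\sigma\xi)\le t\}$. We claim that $w_{t-\ell^2}(x)\ge e^{-K\ell^2}$ on the support, for large $d$. There $H(x)\le t$, and $t\ge d/(3\kappa)$ by \eqref{sizes}. On the event $|\xi|^2\le2d$, whose probability tends to one,
\[
H(x+\sigma\xi)\le H(x)+\sigma\nabla H(x)\cdot\xi+\kappa\ell^2 .
\]
If $H(x)\le d/(4\kappa)$, this is at most $t-\ell^2$ whenever $\nabla H(x)\cdot\xi\le0$. Otherwise $\sigma|\nabla H(x)|\ge\ell/(2\kappa)$, and it suffices that the component of $\xi$ along $-\nabla H(x)$ exceeds $2\kappa(1+\kappa)\ell$. The claim follows.

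The function $t\mapsto\log w_t(x)$ is concave and nonpositive. For $t'\ge t$, the claim therefore gives
\[
\|Q_{x,t}-Q_{x,t'}\|_{\rm TV}=1-\frac{w_t(x)}{w_{t'}(x)}\le(t'-t)\,\frac{\log w_t(x)-\log w_{t-\ell^2}(x)}{\ell^2}\le K(t'-t).
\]
For fixed $t'$, the laws $Q_{x,t'}$ form an exponential family with natural parameter $x/\sigma^2$. Their covariances are at most $\sigma^2I_d$, by the Brascamp--Lieb inequality. The relative entropy between $Q_{x,t'}$ and $Q_{x',t'}$ is thus at most $|x-x'|^2/(2\sigma^2)$. Pinsker's inequality completes the proof of \eqref{tv}, and hence of (ii).

\medskip
\emph{Verification of (iii).} The event $\{\nabla H(x)\cdot\xi\le0,\ |\xi|^2\le2d\}$ has probability at least $1/4$. So the acceptance probability is at least $\alpha_0=e^{-\kappa\ell^2}/4$ at every $x$. For Metropolis kernels this implies
\[
\|P(x,\cdot)-P(x',\cdot)\|_{\rm TV}\le1-\alpha_0+|x-x'|/(2\sigma)
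\]
\citep[Section 1.1]{ALPW}. Apply (F3) with $\delta=\alpha_0\sigma$, $\epsilon=\alpha_0/2$ and $\beta=M^{-2}$ to $g=(|f_d|-M)_+$. Since $\cE(g)\le\cE(f_d)$, we find that $\limsup\|g\|^2$ is at most a constant independent of $M$ times $1/\log M$. This proves (iii) and the theorem.
\end{proof}

\noindent
\textbf{Remark 4:} The surrogate need not be exact. If $|\log(\pi_1/\pi)|\le\epsilon$, then $\alpha_1$ is at most $e^{2\epsilon}$ times the Metropolis acceptance probability, and $\alpha_1\alpha_2$ is at least $e^{-2\epsilon}$ times it. The bound $2p/\gap$ on $\cC^*$ therefore grows by a factor of at most $e^{4\epsilon}$.

\medskip\noindent
\textbf{Remark 5:} Assume only $I_d\le\nabla^2H\le\kappa I_d$. Tuned Metropolis has $\cC^*=O(\kappa d)$ \citep[Theorem 1]{ALPW}. By Theorem \ref{thm1} and \eqref{sizes}, once $d\ge4m(1+\kappa)$, no choice of $m$ surrogates improves $\cC^*$ or $\cC(H)$ by more than a universal constant times $m\kappa^2$.

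\section{Applications}\label{sec:app}

\subsection{The largest gain on Gaussian targets}

Let $\pi$ be Gaussian with covariance $\Sigma$, so that $V=d/2$. Our baseline is the Metropolis sampler with $C=\ell^2\Sigma/d$, the kernel that adaptive Metropolis is designed to learn.

\begin{theorem}\label{thm3}
As $d\to\infty$, the baseline has $\cC(H)\sim2d/J(\ell)$. With a fixed number $m$ of screening stages,
\[
\inf_{\pi_1,\dots,\pi_m,C}\cC(H)\sim\frac d{4m}.
\]
The largest asymptotic gain over the baseline with the best $\ell$ is therefore $8m/\max_\ell J(\ell)$. Moreover, the constant $8m$ in \eqref{main} cannot be lowered for any $m$.
\end{theorem}

\begin{proof}
Theorem \ref{thm1} gives the lower bound on the infimum. For the upper bound we may take $\pi=N(0,I_d)$. Split $x$ into blocks $x^{(1)},\dots,x^{(m)}$ of sizes $d/m+O(1)$. Take $h_j=|x^{(j)}|^2/2$ for $j\le m$, so that $h_{m+1}$ is constant, and take $C=\sigma^2I_d$ with $\sigma^2=m\ell^2/d$.

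Put $s_j=\sigma|x^{(j)}|$. By rotational invariance, $\Delta_j$ given $x$ is distributed as $s_j\xi^{(j)}_1+\sigma^2|\xi^{(j)}|^2/2$, independently over $j$. In stationarity these variables converge, with all moments, to independent copies of $\Delta_\infty$. Since $\E\chi(\Delta_\infty)=0$,
\begin{equation}\label{gauss}
p\to a^m,\qquad 2\cE(H)\to mJa^{m-1}.
\end{equation}
As $J/a\to8$, this proves the last assertion.

We next check that $1/\gap=O(d)$. Given $x,x'$, form $w$ by choosing the shorter of the two vectors in each block. Let $B=\{y:h_j(y)\le h_j(w)+2\ell^2\text{ for all }j\le m\}$. A proposal in $B$ is accepted from either $x$ or $x'$ with probability at least $e^{-2m\ell^2}$. In each block the sign of $w^{(j)}\cdot\xi^{(j)}$ is independent of $|\xi^{(j)}|$, so Markov's inequality gives $\int_Bq_C(w,y)\,dy\ge4^{-m}$. As $w$ is within $|x-x'|$ of both points,
\[
\int_B\min\{q_C(x,y),q_C(x',y)\}\,dy\ge4^{-m}-|x-x'|/\sigma .
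\]
Now (F3), with $\delta=4^{-m}\sigma/2$, gives the bound on the gap.

The drift $PH-H$ is a function $b_d(s_1,\dots,s_m)$, namely the expectation of $(\sum_j\Delta_j)\prod_j\min(1,e^{-\Delta_j})$. This integrand is symmetric and locally Lipschitz, and its gradient is continuous almost everywhere and of linear growth. Consequently $|\nabla b_d(s)|=O(1+|s|)$. Also, for some number $\beta$, we have $\nabla b_d(s)\to\beta(1,\dots,1)$ as $d\to\infty$ and $s\to(\ell,\dots,\ell)$. Since $s_j-\ell=\sigma^2\{h_j-\pi(h_j)\}/\ell+O_{L^4}(1/d)$, the drift is within $o(d^{-1/2})$ of an affine function of $H$ in $L^2(\pi)$.

Write $H_0=H-\pi(H)$. Projecting orthogonally onto the affine functions of $H$ gives
\[
(I-P)H_0=\lambda H_0+R,\qquad\lambda=\cE(H)/V,\qquad\|R\|=o(d^{-1/2}).
\]
By the bound on the gap,
\[
\lambda\langle H_0,(I-P)^{-1}H_0\rangle=V-\langle H_0,(I-P)^{-1}R\rangle=V+o(d).
\]
Thus $\tau(H)\sim2/\lambda\sim2d/(mJa^{m-1})$. For $m=1$ the kernel is that of the baseline, which proves the first assertion. In general, \eqref{gauss} gives $\cC(H)/d\to2a/(mJ)$, and this tends to $1/(4m)$ as $\ell\to\infty$.
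\end{proof}

Numerical evaluation of \eqref{J} gives $\max J\approx0.6076$ at $\ell\approx1.85$, so the largest gain is about $13.2\,m$. Against the usual choice $\ell=2.4$ it is about $14.5\,m$.

\subsection{Application to the two-stage adaptive Metropolis algorithm}

Suppose now that $X_{t+1}$ is drawn from $P_{\theta_t}(X_t,\cdot)$, where $\theta_t$ specifies the covariance and the surrogates and is chosen from the past. We assume that $H$ is bounded on $D$, that $V>0$, and that the following conditions hold.
\begin{enumerate}
\item[(A1)] $\sup_{\theta,x}\|P_\theta^k(x,\cdot)-\pi\|_{\rm TV}$ decays geometrically in $k$.
\item[(A2)] There are constants $\delta_t=o(t^{-1/2})$ such that, for all $x\in D$,
\[
\|P_{\theta_{t+1}}(x,\cdot)-P_{\theta_t}(x,\cdot)\|_{\rm TV}+|p_{\theta_{t+1}}(x)-p_{\theta_t}(x)|\le\delta_t .
\]
\end{enumerate}
The sequence $\theta_t$ need not converge. TSAM satisfies both conditions when $D$, $H$ and $\log\pi_1$ are bounded. In that case its covariances stay in a compact set of positive definite matrices and change by $O(1/t)$, and its kernels share a Doeblin minorization; compare \citet[Section 3]{MYM}.

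\begin{corollary}
Let $N_n$ be the number of expensive evaluations in the first $n$ iterations, and let $\bar H_n=n^{-1}\sum_{t<n}H(X_t)$. Under (A1) and (A2),
\[
\liminf_{n\to\infty}\ \E(N_n)\,\frac{\E\{\bar H_n-\pi(H)\}^2}{V}\ \ge\ \frac V{2m}-1 .
\]
\end{corollary}

\begin{proof}
We use the martingale decomposition of \citet{AM}. Let $f_\theta$ be uniformly bounded functions with $\|f_{\theta_{t+1}}-f_{\theta_t}\|_\infty=O(\delta_t)$. The Poisson solutions $\tilde f_\theta=\sum_{k\ge0}P_\theta^k\{f_\theta-\pi(f_\theta)\}$ have the same two properties \citep[Theorem 3 and Lemma 8]{LV}. Hence
\[
\sum_{t<n}\{f_{\theta_t}(X_t)-\pi(f_{\theta_t})\}=\sum_{t<n}\{\tilde f_{\theta_t}(X_{t+1})-P_{\theta_t}\tilde f_{\theta_t}(X_t)\}+o(\sqrt n),
\]
where the sum on the right is a martingale and the error bound is deterministic.

For $f_\theta=H$, the martingale increments have conditional variances $s_{\theta_t}(X_t)$, where $s_\theta=P_\theta\tilde H_\theta^2-(P_\theta\tilde H_\theta)^2$ and $\pi(s_\theta)=V\tau_\theta(H)$. Apply the decomposition also to $s_\theta$ and to $p_\theta(\cdot)$, and take expectations. This gives
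\[
n^2\,\E\{\bar H_n-\pi(H)\}^2=V\,\E\sum_{t<n}\tau_{\theta_t}(H)+o(n),\qquad \E N_n=\E\sum_{t<n}p_{\theta_t}+o(n).
\]
Both expected sums are $O(n)$. By the Cauchy--Schwarz inequality, their product is at least $n^2\inf_\theta p_\theta\tau_\theta(H)$. Theorem \ref{thm1} completes the proof.
\end{proof}

\section{Discussion and conclusion}\label{sec:disc}

The variance of the log posterior, which can be estimated from any pilot run, sets a floor on the number of expensive evaluations that a two-stage Metropolis sampler needs. Under \eqref{ass} this floor is the optimal cost. Screening can then remove the dependence of that cost on the condition number, since $V\le d$ for every log-concave target \citep{FMW}. It cannot remove the linear dependence on the dimension. Approaching the floor requires a small passing rate, and hence a very cheap surrogate. Further stages lower the floor only in proportion to their number. We have shown that this multi-stage bound is attained for Gaussian targets, but not for the whole class \eqref{ass}.

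The results do not contradict \citet{STG}, because a single coordinate is typically almost uncorrelated with $H$ and can gain more. They show that tuning by the jump distance alone can overstate the gain in relaxation time by an unbounded factor. The lower bound does not cover surrogates that depend on the current state, gradient proposals, modified screening probabilities, or several surrogate moves between two expensive evaluations. A sampler with a fixed number of stages has to change the algorithm in some such way to go below it.

\begin{thebibliography}{99}
\small
\bibitem[Andrieu et al.(2024)]{ALPW} Andrieu C, Lee A, Power S, Wang AQ (2024) Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. Ann Appl Probab 34. arXiv:2211.08959
\bibitem[Andrieu and Moulines(2006)]{AM} Andrieu C, Moulines \'E (2006) On the ergodicity properties of some adaptive MCMC algorithms. Ann Appl Probab 16:1462--1505
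\bibitem[Bakry and Ledoux(1996)]{BL} Bakry D, Ledoux M (1996) L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. Invent Math 123:259--281
\bibitem[Banterle et al.(2019)]{BGLR} Banterle M, Grazian C, Lee A, Robert CP (2019) Accelerating Metropolis-Hastings algorithms by delayed acceptance. Found Data Sci 1:103--128
\bibitem[Baxendale(2005)]{Bax} Baxendale PH (2005) Renewal theory and computable convergence rates for geometrically ergodic Markov chains. Ann Appl Probab 15:700--738
\bibitem[Caracciolo et al.(1994)]{CPS} Caracciolo S, Pelissetto A, Sokal AD (1994) A general limitation on Monte Carlo algorithms of the Metropolis type. Phys Rev Lett 72:179--182
\bibitem[Christen and Fox(2005)]{CF} Christen JA, Fox C (2005) Markov chain Monte Carlo using an approximation. J Comput Graph Stat 14:795--810
\bibitem[Cohn and Elkies(2003)]{CE} Cohn H, Elkies N (2003) New upper bounds on sphere packings I. Ann Math 157:689--714
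\bibitem[Delsarte(1973)]{Del} Delsarte P (1973) An algebraic approach to the association schemes of coding theory. Philips Res Rep Suppl 10
\bibitem[Efendiev et al.(2006)]{EHL} Efendiev Y, Hou T, Luo W (2006) Preconditioning Markov chain Monte Carlo simulations using coarse-scale models. SIAM J Sci Comput 28:776--803
\bibitem[Fradelizi et al.(2016)]{FMW} Fradelizi M, Madiman M, Wang L (2016) Optimal concentration of information content for log-concave densities. In: High Dimensional Probability VII, Birkh\"auser, pp 45--60
\bibitem[Haario et al.(2001)]{HST} Haario H, Saksman E, Tamminen J (2001) An adaptive Metropolis algorithm. Bernoulli 7:223--242
\bibitem[Kannan et al.(1997)]{KLS} Kannan R, Lov\'asz L, Simonovits M (1997) Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. Random Struct Algorithms 11:1--50
\bibitem[Laitinen and Vihola(2024)]{LV} Laitinen P, Vihola M (2024) An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903
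\bibitem[Milman(2009)]{Mil09} Milman E (2009) On the role of convexity in isoperimetry, spectral gap and concentration. Invent Math 177:1--43
\bibitem[Milman(2011)]{Mil11} Milman E (2011) Isoperimetric bounds on convex manifolds. Contemp Math 545:195--208
\bibitem[Mondal et al.(2021)]{MYM} Mondal A, Yin K, Mandal A (2021) A two stage adaptive Metropolis algorithm. arXiv:2101.00118
\bibitem[Sherlock and Lee(2017)]{SL} Sherlock C, Lee A (2017) Variance bounding of delayed-acceptance kernels. arXiv:1706.02142
\bibitem[Sherlock et al.(2021)]{STG} Sherlock C, Thiery AH, Golightly A (2021) Efficiency of delayed-acceptance random walk Metropolis algorithms. Ann Stat 49. arXiv:1506.08155
\end{thebibliography}

\end{document}
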